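# Tight Size Bounds for Exact Representations of Quadratic Programs over a Second-Order Cone with Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonconvex quadratic programming over the second-order cone $\|x\|\le s$ has a small exact conic representation when the height $s$ is confined to an interval. We ask how large a representation must be when $s$ is confined to a union $S\ne\{0\}$ of $k$ disjoint closed intervals or points. Let $x\in\mathbb R^n$ with $n\ge2$. For every such $S$, we prove that the smallest semidefinite representation that is exact for all quadratic objectives has order $\Theta(n+k\sqrt n)$. With linear, second-order cone and semidefinite constraints in standard form, the least number of scalar variables is $\Theta(n^2+kn)$. One explicit construction attains both bounds. In particular, an integer height in $\{1,\dots,N\}$ forces order at least $(N-1)/2$ already for a problem in three variables, although that problem can be solved to any precision in polynomial time.

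**Keywords** Nonconvex quadratic program · Second-order cone · Semidefinite representation · Extension complexity · Disjunctive programming

## 1 Introduction

Consider the quadratic program

$$\inf\ f_M(z)\triangleq M\bullet\begin{bmatrix}1&z^T\\ z&zz^T\end{bmatrix}\qquad\text{s.t.}\quad z\in\mathcal F,\tag{1}$$

where $M$ is an arbitrary symmetric matrix and $M_1\bullet M_2=\operatorname{tr}(M_1^TM_2)$. For a few domains $\mathcal F$, one small system of conic constraints solves (1) for every $M$. Sturm and Zhang [21] found such a system for a ball with one linear cut. Burer and Anstreicher [5] allowed two parallel cuts, and Burer and Yang [6] allowed any number of cuts that do not meet inside the ball. Yang, Anstreicher and Burer [22] showed that deleting disjoint ellipsoids contained in a bounded domain costs one linear inequality each. At the other extreme, no semidefinite representation exists when $\mathcal F$ is a symmetric cone of rank at least five [18].

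Jin, Tian, Deng, Fang and Xing [14] treated second-order cones with bounds on the height. Their basic domain is

$$\mathcal F_S\triangleq\{(s,x)\in\mathbb R\times\mathbb R^n\mid \|x\|\le s,\ s\in S\}\tag{2}$$

with $S$ an interval, and it needs one semidefinite block of order $n+2$, two second-order cone constraints and a few linear ones. They also noted that a union of domains can be represented by adding up one copy of the variables for each piece [14, Lemma 6 and Remark 8]. This covers

$$S=\bigcup_{j=1}^k[l_j,u_j]\ne\{0\},\qquad 0\le l_1\le u_1<l_2\le u_2<\dots<l_k\le u_k\le\infty,\tag{3}$$

with $k$ blocks of order $n+2$ and $\Theta(kn^2)$ variables.

How much of this cost is necessary? The pieces are parallel slabs of a single cone, so they might share most of their description. The convex hull of $\mathcal F_S$ does not see the gaps at all. Moreover, for $S=\{1,\dots,N\}$, the convex hull of the points $(s,s^2)$ has a linear representation of size $O(\log N)$ [3].

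To make the question precise, we use the cones

$$\mathcal D_{\mathcal F}\triangleq\{M\mid f_M\ge0\text{ on }\mathcal F\},\qquad \mathcal D^*_{\mathcal F}=\operatorname{cl}\operatorname{cone}\left\{\begin{bmatrix}1&z^T\\ z&zz^T\end{bmatrix}\ \middle|\ z\in\mathcal F\right\}.$$

They are dual to each other, and (1) has the value $\inf\{M\bullet U\mid U\in\mathcal D^*_{\mathcal F},\ U_{11}=1\}$ [21]. An *exact representation* of $\mathcal F$ is an identity

$$\mathcal D^*_{\mathcal F}=\operatorname{cl}\,\pi(\mathcal K\cap L),\tag{4}$$

where $\pi$ is a linear map, $L$ is a linear subspace, and $\mathcal K$ is a finite product of positive semidefinite cones $\mathcal S^m_+$ and second-order cones $\mathcal{SOC}(r)\subset\mathbb R^{r+1}$, $r\ge2$. A linear inequality is a factor $\mathcal S^1_+$. The *dimension* of the representation is $\dim\mathcal K$, the number of scalar variables. A representation is *semidefinite* if all factors are positive semidefinite cones, and its *order* is then the sum of their orders. As in [14], the constraints may depend on the domain but not on the objective.

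For every $n\ge2$ and every $S$ as in (3), we obtain the following results, with absolute implied constants.

- The least order of an exact semidefinite representation of $\mathcal F_S$ is $\Theta(n+k\sqrt n)$.
- The least dimension of an exact representation of $\mathcal F_S$ is $\Theta(n^2+kn)$.
- For integer heights between binary-encoded bounds, (1) is solvable to any precision in polynomial time but has no exact representation of polynomial size.

Thus the pieces can share their large matrix variable, but each gap has a cost that no choice of endpoints or auxiliary variables avoids.

The main work is the lower bound. For $n=2$ the cone $\mathcal D^*_{\mathcal F_S}$ lies in a space of dimension ten. Chains of faces [10] then give only a constant, and the algebraic degree bound [11] gives at most order $\sqrt{\log k}$. Counting arguments give bounds of roughly $v^{1/4}$ for generic or unspecified polygons with $v$ vertices [4, 13], while the explicit bounds of [16] need growing dimension. The closest result on disjunctions is that of Conforti, Di Summa and Faenza [7], which concerns the worst-case number of auxiliary variables in linear formulations for two polytopes.

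Our proof starts from the factorization theorem of Gouveia, Parrilo and Thomas [12]. From Scheiderer [20] and Fawzi [9] we take the idea of expanding a factorization at a generic point, which they used to rule out representations altogether. Here the expansion yields a size bound, because the first derivatives of the factors form an almost triangular system with one diagonal block per gap.

Section 2 collects the tools, Section 3 proves the bounds, and Section 4 lists the questions left open.

## 2 Notations and Properties

We write $\mathcal S^m$ for the symmetric matrices of order $m$, $T^+$ for the Moore–Penrose inverse of $T$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The standard basis of $\mathbb R^2$ is $e_1,e_2$. A matrix $U\in\mathcal S^{n+2}$, indexed by $(1,s,x)$, is partitioned as

$$U=\begin{bmatrix}T&Z^T\\ Z&X\end{bmatrix},\qquad T\in\mathcal S^2,\quad Z\in\mathbb R^{n\times2},\quad X\in\mathcal S^n.$$

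### 2.1 Properties of $\mathcal D_{\mathcal F}$ and $\mathcal D^*_{\mathcal F}$

**Lemma 1** [14, Lemma 6] *If $\mathcal F$ is the union of nonempty sets $\mathcal F_1,\dots,\mathcal F_k$, then $\mathcal D^*_{\mathcal F}=\sum_j\mathcal D^*_{\mathcal F_j}$.*

Given $0\le l\le u\le\infty$ with $l$ finite, put $b=e_2-le_1$. Put $\bar b=ue_1-e_2$ if $u<\infty$, and $\bar b=e_1$ otherwise. Let $\mathcal C(l,u)$ be the set of pairs $(T,Z)$ with

$$\|Zb\|\le e_2^TTb,\quad \|Z\bar b\|\le e_2^TT\bar b,\quad e_1^TTb\ge0,\quad e_1^TT\bar b\ge0,\quad b^TT\bar b\ge0.$$

**Lemma 2** *For $S=[l,u]$,*

$$\mathcal D^*_{\mathcal F_S}=\{U\succeq0\mid (T,Z)\in\mathcal C(l,u),\ \operatorname{tr}X\le T_{22}\}.$$

*Proof* For $l<u$ this is the description of $\mathcal D^*_{\mathcal F}$ in [14, Theorems 1 and 2]. For $l=u$ we have $\bar b=-b$, so a matrix $U\succeq0$ satisfies $(T,Z)\in\mathcal C(l,l)$ exactly when $Tb=0$ and $Zb=0$. These equations determine $U$ from its principal submatrix indexed by $(1,x)$. The remaining conditions say that this submatrix is positive semidefinite and that $\operatorname{tr}X\le l^2T_{11}$. This is the known description for a ball [21], and it is immediate when $l=0$. □

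We use three standard facts about semialgebraic sets [2, 8]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a cube is of class $C^3$ outside a closed set of measure zero. Finally, in a semialgebraic family of functions on an interval, each function is continuous and monotone between finitely many breakpoints, whose number is bounded uniformly over the family.

The next lemma is a semialgebraic form of the factorization theorem of [12]; compare [9]. We include a proof because (4) allows a closure.

**Lemma 3** *If $\mathcal F$ is semialgebraic and (4) holds, then there are semialgebraic maps $A:\mathcal F\to\mathcal K$ and $B:\mathcal D_{\mathcal F}\to\mathcal K$ with*

$$f_M(z)=\langle A(z),B(M)\rangle\qquad\text{for all }z\in\mathcal F,\ M\in\mathcal D_{\mathcal F}.$$

*Proof* We first record a consequence of conic duality. Let $E$ be a finite-dimensional space, let $L'$ be a subspace of $E\times\operatorname{span}\mathcal K$, and let $\varphi$ be a linear functional that is nonnegative on $\mathcal P=L'\cap(E\times\mathcal K)$. Then some $Y'\in\mathcal K$ satisfies $\varphi(w,Y)=\langle Y',Y\rangle$ on $\mathcal P$.

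To see this, let $\mathcal K_0$ be the smallest face of $\mathcal K$ with $\mathcal P\subseteq E\times\mathcal K_0$, and work in $E\times\operatorname{span}\mathcal K_0$. There $L'$ meets the interior of $E\times\mathcal K_0$, and $\mathcal K_0$ is self-dual. The assertion follows from [19, Corollary 16.4.2].

Now replace $L$ by the span of $\mathcal K\cap L$. By the assertion with $E=\{0\}$, we have $M\in\mathcal D_{\mathcal F}$ if and only if some $B\in\mathcal K$ satisfies

$$M\bullet\pi(Y)=\langle B,Y\rangle\quad\text{for all }Y\in L.\tag{5}$$

Condition (5) defines a subspace of pairs $(M,B)$. For $z\in\mathcal F$, the functional $(M,B)\mapsto f_M(z)$ is nonnegative on those pairs with $B\in\mathcal K$. A second use of the assertion gives $A\in\mathcal K$ with $f_M(z)=\langle A,B\rangle$ for all such pairs. The admissible $A$ for each $z$, and the admissible $B$ for each $M$, form semialgebraic families. Take a semialgebraic selection from each. □

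### 2.2 Some Useful Results

The upper bound uses a matrix version of the usual reshaping of a Euclidean norm constraint. See [17] for the semidefinite complexity of the ball itself.

**Lemma 4** *Let $\nu=\lceil\sqrt n\,\rceil$. The conditions*

$$T\succeq0,\qquad \operatorname{range}Z^T\subseteq\operatorname{range}T,\qquad \operatorname{tr}(ZT^+Z^T)\le\tau$$

*on $(T,Z,\tau)\in\mathcal S^r\times\mathbb R^{n\times r}\times\mathbb R$ can be expressed by linear equations and one semidefinite block of order $(r+1)\nu$. In particular, $\|z\|\le\tau$ with $z\in\mathbb R^n$ can be expressed with one block of order $2\nu$.*

*Proof* Pad $Z^T$ with zero columns until it has $\nu^2$ columns. Stack these in groups of $\nu$ to form $\widehat Z\in\mathbb R^{r\nu\times\nu}$. Then $\widehat Z^T(I_\nu\otimes T^+)\widehat Z$ and $ZT^+Z^T$ have the same trace. By the Schur complement criterion, the conditions hold exactly when some $Y\in\mathcal S^\nu$ satisfies

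$$\begin{bmatrix}I_\nu\otimes T&\widehat Z\\ \widehat Z^T&Y\end{bmatrix}\succeq0,\qquad\operatorname{tr}Y=\tau.$$

For the last claim take $r=1$ and $T=\tau$. □

The remaining two lemmas serve the lower bound.

**Lemma 5** *Let $\Omega\subset\mathbb R^d$ be a compact cube, and let $\Phi$ be a bounded semialgebraic map from $\Omega\times(0,\varepsilon_0]$ to a Euclidean space. There is a constant $C$ such that, for every $\varepsilon$, the map $\Phi(\cdot,\varepsilon)$ is differentiable with all partial derivatives of norm at most $C$ on a set of positive measure.*

*Proof* On a segment parallel to a coordinate axis, each component of $\Phi(\cdot,\varepsilon)$ has a bounded number of monotone pieces, independently of the segment and of $\varepsilon$. Since $\Phi$ is bounded, the integral of the absolute derivative along the segment is uniformly bounded. By Fubini's theorem, $\int_\Omega\sum_i\|\partial_i\Phi(\zeta,\varepsilon)\|\,d\zeta$ is bounded independently of $\varepsilon$. Markov's inequality finishes the proof. □

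A block triangular matrix has rank at least the sum of the ranks of its diagonal blocks. A standard telescoping of determinants shows that half of this bound survives when triangularity is only approximate.

**Lemma 6** *Let $P_1,\dots,P_g\in\mathbb R^{r\times m}$ and $Q_1,\dots,Q_g\in\mathbb R^{m\times r'}$ depend on $\varepsilon$. Suppose that, along a sequence $\varepsilon\downarrow0$,*

$$P_aQ_j=O(1)\ \text{ for all }a,j,\qquad P_aQ_j=O(\varepsilon)\ \text{ for }j<a,\qquad \varepsilon^{-1/2}P_aQ_a\to R_a.$$

*Then $\sum_a\operatorname{rank}R_a\le2m$.*

*Proof* For each $\varepsilon$ choose $\theta>0$ with $\theta\|P_a\|^2\le\varepsilon^2$ for all $a$. Define positive definite matrices

$$G_0=\theta I+\varepsilon^2\sum_{j=1}^gQ_jQ_j^T,\qquad G_a=G_{a-1}+Q_aQ_a^T.$$

The hypotheses give $P_aG_{a-1}P_a^T=O(\varepsilon^2)$, and hence $P_aG_{a-1}^{1/2}=O(\varepsilon)$.

Let $p_a=\operatorname{rank}R_a$. For small $\varepsilon$, the product

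$$P_aQ_a=\big(P_aG_{a-1}^{1/2}\big)\big(G_{a-1}^{-1/2}Q_a\big)$$

has $p_a$ singular values bounded below by a positive multiple of $\varepsilon^{1/2}$. So its second factor has $p_a$ singular values at least $c_0\varepsilon^{-1/2}$, for some constant $c_0>0$. Therefore

$$\frac{\det G_a}{\det G_{a-1}}=\det\big(I+G_{a-1}^{-1/2}Q_aQ_a^TG_{a-1}^{-1/2}\big)\ge(c_0^2/\varepsilon)^{p_a}.$$

On the other hand, $G_g\preceq(1+\varepsilon^{-2})G_0$. Multiplying over $a$ gives $(c_0^2/\varepsilon)^{\sum_ap_a}\le(1+\varepsilon^{-2})^m$. Let $\varepsilon\downarrow0$. □

## 3 Quadratic Programs over a Second-Order Cone with Gaps

We begin with the construction. In Lemma 2 the block $X$ is constrained only by semidefiniteness and by its trace. This allows many pieces to share one such block.

**Theorem 1** *Let $n\ge1$ and let $S$ be as in (3). Partition $\{1,\dots,k\}$ into $\lceil k/n\rceil$ groups $J$ of at most $n$ indices each. Then $U\in\mathcal D^*_{\mathcal F_S}$ if and only if there are $T_j\in\mathcal S^2$, $Z_j\in\mathbb R^{n\times2}$ and $X_J\in\mathcal S^n$ such that*

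$$T=\sum_jT_j,\qquad Z=\sum_jZ_j,\qquad X=\sum_JX_J,\qquad\operatorname{tr}X\le T_{22},\tag{6}$$

$$\begin{bmatrix}\operatorname{Diag}(T_j)_{j\in J}&Z_J^T\\ Z_J&X_J\end{bmatrix}\succeq0\quad\text{for each }J,\text{ where }Z_J=[Z_j]_{j\in J},\tag{7}$$

$$(T_j,Z_j)\in\mathcal C(l_j,u_j),\qquad\operatorname{tr}(Z_jT_j^+Z_j^T)\le(T_j)_{22}\quad\text{for each }j.\tag{8}$$

*This gives an exact semidefinite representation of order at most $n+k(7\lceil\sqrt n\,\rceil+6)$ and dimension $O(n^2+kn)$.*

*Proof* [*"Only if" part*] By Lemma 1, $U=\sum_jU_j$, where $U_j$ has blocks $T_j,Z_j,X_j$ satisfying Lemma 2 for $[l_j,u_j]$. Put $X_J=\sum_{j\in J}X_j$. Then (6) holds. The matrix in (7) is a sum of the matrices $U_j$, $j\in J$, padded with zeros. Finally, $X_j\succeq Z_jT_j^+Z_j^T$ gives (8).

[*"If" part*] By (7), we have $T_j\succeq0$, $\operatorname{range}Z_j^T\subseteq\operatorname{range}T_j$, and

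$$R\triangleq X-\sum_jZ_jT_j^+Z_j^T\succeq0.$$

The numbers $r_j=(T_j)_{22}-\operatorname{tr}(Z_jT_j^+Z_j^T)$ are nonnegative by (8), and $\operatorname{tr}R\le\sum_jr_j$ by (6). If $\sum_jr_j>0$, put $\lambda_j=r_j/\sum_ir_i$. Otherwise $R=0$, and we put $\lambda_j=1/k$. Define

$$X_j=Z_jT_j^+Z_j^T+\lambda_jR.$$

The matrix $U_j$ with blocks $T_j,Z_j,X_j$ is positive semidefinite and has $\operatorname{tr}X_j\le(T_j)_{22}$. Since $U=\sum_jU_j$, Lemmas 1 and 2 give $U\in\mathcal D^*_{\mathcal F_S}$.

It remains to count. The blocks (7) have order at most $3n$ each, and their total order is $n\lceil k/n\rceil+2k\le n-1+3k$. By Lemma 4, each instance of (8) uses two blocks of order $2\nu$, one of order $3\nu$ and three of order one. Condition (6) adds one block of order one. Summing the orders, and then their squares, gives the two bounds. □

The next theorem shows that no representation is smaller by more than a constant factor, even if linear inequalities are not counted.

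**Theorem 2** *Let $n\ge2$ and let $S$ be as in (3). Suppose that an exact representation of $\mathcal F_S$ uses semidefinite blocks of orders $m_1,\dots,m_t\ge2$, together with $c$ second-order cones of arbitrary dimensions and any number of linear inequalities.*

(i) *If $c=0$, then*

$$\sum_{\beta=1}^tm_\beta\ge\frac{(k-1)\sqrt{n-1}}2\qquad\text{and}\qquad\sum_{\beta=1}^tm_\beta^2\ge(k-1)(n-1).$$

(ii) *For any $c$,*

$$\dim\mathcal K\ge\frac{(k-1)(n-1)}4\qquad\text{and}\qquad2\sum_{\beta=1}^tm_\beta+4c\ge k-1.$$

*Proof* We may assume $k\ge2$. Put $d=n-1$. Throughout, $a$ and $j$ range over $2,\dots,k$, so that $l_j>0$, and $i$ ranges over $1,\dots,d$. Let $\delta_a=l_a-u_{a-1}>0$ be the length of the gap below $l_a$, and let $0<\varepsilon\le\min\{1,\min_a\delta_a/2\}$. Implied constants may depend on $n$, $S$ and the representation. They never depend on $\varepsilon$ or on the point $\zeta$ introduced below.

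*Step 1: A smooth matrix factorization.* Take $A$ and $B$ from Lemma 3. To treat all factors alike, we write second-order cones as cones of matrices in the usual Clifford form. For $\mathcal{SOC}(r)$, choose symmetric, traceless, pairwise anticommuting matrices $E_1,\dots,E_r$ of order $D=2^r$ whose squares equal $I$. The map

$$(y_0,y)\mapsto D^{-1/2}(y_0I+y_1E_1+\dots+y_rE_r)$$

is an isometry onto a subspace $\mathcal J\subset\mathcal S^D$. The image of $(y_0,y)$ has eigenvalues $D^{-1/2}(y_0\pm\|y\|)$, each repeated $D/2$ times. Thus $\mathcal{SOC}(r)$ is identified with $\mathcal J\cap\mathcal S^D_+$, and each nonzero element of $\mathcal J$ has rank at least $D/2$. The space $\mathcal J$ contains $I$ and is closed under squaring. It is therefore closed under $(P,Q)\mapsto PQP$ and under positive semidefinite square roots.

Now $A(z)$ and $B(M)$ are block diagonal positive semidefinite matrices, and

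$$f_M(z)=\|B(M)^{1/2}A(z)^{1/2}\|^2.\tag{9}$$

For $\xi\in\mathbb R^d$ with $\|\xi\|<1/2$, put

$$\omega(\xi)=\big(\xi,\sqrt{1-\|\xi\|^2}\big)\in\mathbb R^n,\qquad V_j(\xi)=A\big(l_j,l_j\omega(\xi)\big)^{1/2}.$$

The maps $V_j$ are semialgebraic, so they are all $C^3$ near some compact cube $\Omega'$. Fix a smaller concentric cube $\Omega$. For $\zeta\in\Omega$ and $\zeta+h\in\Omega'$,

$$\Delta(\zeta,\zeta+h)\triangleq\|\omega(\zeta+h)-\omega(\zeta)\|^2=h^T\Gamma(\zeta)h+O(\|h\|^3),\tag{10}$$

where the Gram matrix $\Gamma(\zeta)$ of the vectors $\partial_i\omega(\zeta)$ is bounded and satisfies $\Gamma(\zeta)\succeq I$.

*Step 2: Valid inequalities for each gap.* For $\zeta\in\Omega$, define the quadratic function

$$f_{a,\zeta,\varepsilon}(s,x)=\Big(2\big(s-\omega(\zeta)^Tx\big)+\varepsilon^2(s-l_a+\varepsilon)\Big)^2-\varepsilon^6\,\frac{s-u_{a-1}}{\delta_a}.\tag{11}$$

It is nonnegative on $\mathcal F_S$. This is clear for $s\le u_{a-1}$. For $s\ge l_a$, we have $s-\omega(\zeta)^Tx\ge0$, so the square is at least

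$$\varepsilon^4(s-l_a+\varepsilon)^2\ge\varepsilon^6+2\varepsilon^5(s-l_a)\ge\varepsilon^6\Big(1+\frac{s-l_a}{\delta_a}\Big)=\varepsilon^6\,\frac{s-u_{a-1}}{\delta_a}.$$

Let $W_a(\zeta)=B(M)^{1/2}$, where $M$ is the matrix of (11). This map is semialgebraic in $(\zeta,\varepsilon)$, and we suppress $\varepsilon$ in the notation. By (9),

$$\|W_a(\zeta)V_j(\xi)\|^2=\Big(l_j\Delta(\zeta,\xi)+\varepsilon^2(l_j-l_a+\varepsilon)\Big)^2-\varepsilon^6\,\frac{l_j-u_{a-1}}{\delta_a}.\tag{12}$$

*Step 3: Derivatives of $V_j$.* We claim that, uniformly in $\zeta\in\Omega$ as $\varepsilon\downarrow0$,

$$W_a(\zeta)\,\partial_iV_j(\zeta)=\begin{cases}O(\varepsilon)&\text{for all }a,j,\\ O(\varepsilon^2)&\text{for }j<a,\end{cases}\tag{13}$$

and that

$$\Big\|\sum_ih_iW_a(\zeta)\,\partial_iV_a(\zeta)\Big\|^2=2l_a\varepsilon^3\,h^T\Gamma(\zeta)h\qquad\text{for all }h\in\mathbb R^d.\tag{14}$$

Write $H(\xi)=W_a(\zeta)V_j(\xi)$. The entries of $H$ lie in the span of the entries of $V_j$, which is a fixed finite-dimensional space of $C^3$ functions on $\Omega'$. They are uniformly bounded by (12). Since all norms on that space are equivalent, their third derivatives are uniformly bounded too. This argument needs no bound on $W_a$ itself.

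Let $v_i$ be the $i$th unit vector of $\mathbb R^d$. For small $r>0$, a central difference gives

$$\|\partial_iH(\zeta)\|\le\frac{\|H(\zeta+rv_i)\|+\|H(\zeta-rv_i)\|}{2r}+O(r^2).\tag{15}$$

With $r=\varepsilon$, equations (10) and (12) give $H(\zeta\pm rv_i)=O(\varepsilon^2)$. This proves the first line of (13).

If $j<a$, then $l_a-l_j-\varepsilon\ge\delta_a/2$, and we take instead

$$r=\varepsilon\sqrt{\frac{l_a-l_j-\varepsilon}{l_j\Gamma_{ii}(\zeta)}}.$$

The ratio $r/\varepsilon$ lies between positive constants. At $\xi=\zeta\pm rv_i$, the two terms inside the square in (12) cancel up to $O(\varepsilon^3)$. Hence $H(\zeta\pm rv_i)=O(\varepsilon^3)$, and (15) proves the second line of (13).

If $j=a$, the right side of (12) equals $l_a^2\Delta^2+2l_a\varepsilon^3\Delta$. So $H(\zeta)=0$, and comparing second-order terms in $\xi-\zeta$ proves (14).

*Step 4: Derivatives of $W_a$.* By (12), the semialgebraic maps

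$$\Phi_{aj}(\zeta,\varepsilon)=\varepsilon^{-2}W_a(\zeta)V_j(\zeta)$$

are bounded, and $\Phi_{aa}$ vanishes identically. Apply Lemma 5 to the tuple of all these maps. For each $\varepsilon$ we obtain an interior point $\zeta(\varepsilon)$ of $\Omega$ at which all $\partial_i\Phi_{aj}$ are $O(1)$. By avoiding a null set, we can also make every $W_a$ differentiable there. From now on all matrices are evaluated at $\zeta(\varepsilon)$. The product rule gives

$$(\partial_iW_a)V_j=-W_a\,\partial_iV_j+O(\varepsilon^2),\qquad(\partial_iW_a)V_a=-W_a\,\partial_iV_a.\tag{16}$$

*Step 5: Rank inequalities.* By (14), along some sequence $\varepsilon\downarrow0$ all the limits

$$R_{ai}=\lim\varepsilon^{-3/2}W_a\,\partial_iV_a$$

exist, and $\|\sum_ih_iR_{ai}\|^2\ge2l_a\|h\|^2$. Thus $R_{a1},\dots,R_{ad}$ are linearly independent for each $a$.

Let $\beta$ now index all diagonal blocks, with $m_\beta$ the order of block $\beta$. A superscript $\beta$ selects that block. Define

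$$p_{a\beta}=\operatorname{rank}\big[R^\beta_{a1},\dots,R^\beta_{ad}\big],\qquad q_{a\beta}=\operatorname{rank}\big[(R^\beta_{a1})^T,\dots,(R^\beta_{ad})^T\big].$$

The matrices $R^\beta_{ai}$ have their columns in a common space of dimension $p_{a\beta}$ and their rows in a common space of dimension $q_{a\beta}$. Linear independence therefore gives

$$\sum_\beta p_{a\beta}q_{a\beta}\ge d\qquad\text{for every }a.\tag{17}$$

We next apply Lemma 6 twice to each block. By (13), it applies to

$$P_a=\varepsilon^{-1}W^\beta_a,\qquad Q_j=[\partial_1V^\beta_j,\dots,\partial_dV^\beta_j].$$

By (13) and the transpose of (16), it also applies to

$$P_j=\varepsilon^{-1}V^\beta_j,\qquad Q_a=[\partial_1W^\beta_a,\dots,\partial_dW^\beta_a],$$

with the indices listed in reverse order. The conclusions are

$$\sum_ap_{a\beta}\le2m_\beta,\qquad\sum_aq_{a\beta}\le2m_\beta\qquad\text{for every }\beta.\tag{18}$$

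For small $\varepsilon$ in the sequence, lower semicontinuity of rank gives $p_{a\beta}\le\operatorname{rank}W^\beta_a$. By (16) it also gives $q_{a\beta}\le\operatorname{rank}V^\beta_a$. Since $W_aV_a=0$,

$$p_{a\beta}+q_{a\beta}\le m_\beta.\tag{19}$$

The numbers $p_{a\beta}$ and $q_{a\beta}$ vanish together, so both vanish for blocks of order one. We omit those blocks from all sums below.

*Step 6: Counting.* Suppose $c=0$. By (17), $(\sum_\beta p_{a\beta})(\sum_\beta q_{a\beta})\ge d$, and hence $\sum_\beta(p_{a\beta}+q_{a\beta})\ge2\sqrt d$. Summing over $a$ and using (18) gives

$$4\sum_\beta m_\beta\ge2(k-1)\sqrt d.$$

By (19), we also have $p_{a\beta}q_{a\beta}\le m_\beta(p_{a\beta}+q_{a\beta})/4$. Then (17) and (18) give $(k-1)d\le\sum_\beta m_\beta^2$. This proves (i).

For (ii), recall that $\mathcal{SOC}(2)$ is isomorphic to $\mathcal S^2_+$. By nesting norms, each factor $\mathcal{SOC}(r)$ can be replaced by $r-1$ blocks of order two. In the resulting semidefinite representation, the squares of the block orders sum to at most $4\dim\mathcal K$. So the first inequality follows from (i).

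For the second inequality, return to the original representation. By (17), each $a$ has $p_{a\beta}>0$ for some $\beta$. By (18), a semidefinite block does this for at most $2m_\beta$ values of $a$. For a block of order $D$ coming from a second-order cone,

$$\sum_iR^\beta_{ai}(R^\beta_{ai})^T=\lim\varepsilon^{-3}\,W^\beta_a\Big(\sum_i(\partial_iV^\beta_a)^2\Big)W^\beta_a\in\mathcal J.$$

This matrix has rank $p_{a\beta}$, which is therefore zero or at least $D/2$. By (18), it is nonzero for at most four values of $a$. Hence $k-1\le2\sum_{\beta=1}^tm_\beta+4c$. □

*Remark 1* Informally, $\|W_a\partial_iV_j\|^2$ measures the multiplier that a certificate for (11) assigns to the cone constraint at height $l_j$. It is $O(\varepsilon^4)$ below the gap, of exact order $\varepsilon^3$ at the upper edge of the gap, and $O(\varepsilon^2)$ higher up. Lemma 6 limits how many such jumps one block can produce.

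Combining the two theorems answers the question of the introduction.

**Corollary 1** *Let $n\ge2$ and let $S$ be as in (3). The least order $m^*$ of an exact semidefinite representation of $\mathcal F_S$ satisfies*

$$\max\Big\{n+1,\ \frac{(k-1)\sqrt{n-1}}2\Big\}\le m^*\le n+k\big(7\lceil\sqrt n\,\rceil+6\big).$$

*Hence $m^*=\Theta(n+k\sqrt n)$. The least dimension of an exact representation is $\Theta(n^2+kn)$.*

*Proof* Since $S\ne\{0\}$, the set $\mathcal F_S$ contains an $n$-dimensional ball. So $\mathcal D^*_{\mathcal F_S}$ has dimension at least $(n+1)(n+2)/2$, and so does $\mathcal K$. For a semidefinite representation this forces order at least $n+1$. The rest follows from Theorems 1 and 2. □

In [14], a problem is called computable if it can be solved to any precision in polynomial time, and computability is established through small exact representations. The two properties separate once the height is required to be an integer.

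**Corollary 2** *Let $n\ge2$ and $S=\{l,l+1,\dots,u\}$, where $1\le l\le u$ are integers.*

(i) *Every exact representation of $\mathcal F_S$ has dimension at least $(u-l)(n-1)/4$. Every exact semidefinite representation has order at least $(u-l)\sqrt{n-1}/2$.*

(ii) *For rational $M$, the value of (1) can be computed within $2^{-p}$ in time polynomial in $n$, $p$ and the bit lengths of $M$, $l$ and $u$.*

*Proof* Part (i) is Theorem 2 with $k=u-l+1$.

For (ii), fix a rational $\gamma$. Let $G(s,\mu)\in\mathcal S^{n+1}$ be the matrix of the quadratic function

$$x\mapsto f_M(s,x)-\gamma-\mu(s^2-\|x\|^2).$$

For $s>0$, the S-lemma (see [21]) says that $f_M(s,\cdot)\ge\gamma$ on $\|x\|\le s$ exactly when $G(s,\mu)\succeq0$ for some $\mu\ge0$. Moreover, $G\succeq0$ exactly when all coefficients of $\det(G+\lambda I)$, as a polynomial in $\lambda$, are nonnegative. These coefficients are polynomials of degree $O(n)$ in the two variables $s,\mu$, and interpolation computes them in polynomial time.

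Quantifier elimination with a fixed number of variables takes polynomial time [1]. It describes the heights $s>0$ that pass this test as a union of polynomially many intervals with algebraic endpoints. We can then check in polynomial time whether this union contains every integer in $[l,u]$, that is, whether the value of (1) is at least $\gamma$. The value has an a priori bound of polynomial bit length, so bisection on $\gamma$ completes the proof. □

*Remark 2* Linear growth in $k$ does not require a round cone. Let $C\subset\mathbb R^n$ be a compact convex semialgebraic set that is not a polytope, and replace $\|x\|\le s$ in (2) by $x\in sC$. Then every exact semidefinite representation, if there is one, has order at least $(k-1)/2$.

Indeed, some planar projection of $C$ is not a polygon [15]. In suitable coordinates its lower boundary contains the graph of an analytic semialgebraic function $\psi$ with $\psi''\ge2$. Choose $\omega(\xi)\in C$ semialgebraically over the point $(\xi,\psi(\xi))$. In (11), replace $2(s-\omega(\zeta)^Tx)$ by the homogenized slack of the tangent line at $\zeta$. Then (10) and (12) hold with

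$$\Delta(\zeta,\xi)=\psi(\xi)-\psi(\zeta)-\psi'(\zeta)(\xi-\zeta),$$

and the proof applies with $d=1$.

*Remark 3* The upper bounds also hold for an ellipsoid restricted to $k$ parallel slabs. Up to an affine map, that domain is the section of some bounded $\mathcal F_S$ by the hyperplane $s=1+x_1/2$. By [14, Lemma 8 and Remark 3], taking this section adds only linear equations.

## 4 Concluding Remarks

For $n\ge2$, we have determined up to absolute constants the smallest exact representation of quadratic programming over a second-order cone whose height lies in a finite union of closed intervals. The answer depends on the heights only through the number of pieces. Beyond a shared part of order $\Theta(n)$, each piece costs $\Theta(\sqrt n)$ in order and $\Theta(n)$ in dimension, as much as one second-order cone constraint.

Three questions remain open. The lower bound uses curvature, so it does not cover the polyhedral case $n=1$. It also uses the fact that one hyperplane is tangent to all slices of a cone at once, so it does not show that Remark 3 is optimal for ellipsoids. Finally, the inequalities (11) are violated only very slightly inside the gaps, and our argument does not exclude much smaller approximate representations.

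## References

[1] Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)

[2] Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

[3] Bogomolov, Y., Fiorini, S., Maksimenko, A., Pashkovich, K.: Small extended formulations for cyclic polytopes. Discrete Comput. Geom. **53**, 809–816 (2015)

[4] Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199 (2015)

[5] Burer, S., Anstreicher, K.M.: Second-order-cone constraints for extended trust-region subproblems. SIAM J. Optim. **23**, 432–451 (2013)

[6] Burer, S., Yang, B.: The trust region subproblem with non-intersecting linear constraints. Math. Program. **149**, 253–264 (2015)

[7] Conforti, M., Di Summa, M., Faenza, Y.: Balas formulation for the union of polytopes is optimal. Math. Program. **180**, 311–326 (2020)

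[8] van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)

[9] Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension 3×2. Commun. Math. Phys. **386**, 1319–1335 (2021)

[10] Fawzi, H., Gouveia, J., Parrilo, P.A., Saunderson, J., Thomas, R.R.: Lifting for simplicity: concise descriptions of convex sets. SIAM Rev. **64**, 866–918 (2022)

[11] Fawzi, H., Safey El Din, M.: A lower bound on the positive semidefinite rank of convex bodies. SIAM J. Appl. Algebra Geom. **2**, 126–139 (2018)

[12] Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)

[13] Gouveia, J., Robinson, R.Z., Thomas, R.R.: Worst-case results for positive semidefinite rank. Math. Program. **153**, 201–212 (2015)

[14] Jin, Q., Tian, Y., Deng, Z., Fang, S.-C., Xing, W.: Exact computable representation of some second-order cone constrained quadratic programming problems. J. Oper. Res. Soc. China **1**, 107–134 (2013)

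[15] Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)

[16] Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of STOC 2015, pp. 567–576 (2015)

[17] Li, G., Shu, K.: Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089 (2026)

[18] Nishijima, M.: Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725 (2026)

[19] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[20] Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)

[21] Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)

[22] Yang, B., Anstreicher, K.M., Burer, S.: Quadratic programs with hollows. Math. Program. **170**, 541–553 (2018)
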